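# Exact Testing of the Number of Non-Linear Canonical Pairs from a Single Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Divergence-based versions of Canonical Correlation Analysis (CCA) select the number of canonical pairs by a sequential permutation test. We show that a test of the sequential hypothesis which is valid for all densities cannot detect even the second of two normal pairs. We therefore study the smallest number $\kappa$ of linear combinations whose removal leaves the two random vectors independent. Under normality this is the classical number of pairs. A min–max permutation test of $\kappa\le k$ keeps its level for every distribution and sample size and is consistent against every alternative. Its separation rate under contamination is optimal when the two dimensions are comparable and exceed $2k$. Our main result is a Cramér–Wold theorem for $\kappa$: if exponential moments exist, one random projection of each vector to $(k+1)(k+2)/2$ coordinates almost surely decides whether $\kappa\le k$. For fixed $k$, this gives a valid test that runs in polynomial time. Under uniform tail and anti-concentration bounds on the marginals, it detects any fixed separation from polynomially many observations. On the same class, assuming the exponential time hypothesis, even the first canonical coefficient cannot be approximated in polynomial time.

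**Keywords:** non-linear canonical correlation analysis; dimension reduction; permutation test; Cramér–Wold theorem; random projections; robustness

## 1. Introduction

CCA summarizes the relationship between random vectors $X\in\mathbb R^q$ and $Y\in\mathbb R^p$, $q\le p$, through a few pairs $(a^TX,b^TY)$ [1]. Its use for dimension reduction depends on knowing how many pairs there are. For normal data, this number is the rank of the cross-covariance matrix, and tests for it go back to Bartlett [2].

Correlations can miss a relationship entirely. In an example of Yin [3], $X\sim\mathcal N(0,I_2)$ and $Y=(X_1^2+Z,Z)^T$, where $Z\sim\chi_1^2$ is independent of $X$. All canonical correlations vanish, although there is one relationship. For this reason, correlation has been replaced by mutual information [3,4], by density power divergences [5] and, in the work of Jaenada, Miranda, Pardo and Zografos [6], by Rényi's pseudodistance (RP). For a pair with joint density $f$ and product of marginal densities $g$, the RP is

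$$
d_\tau(a,b)=\frac1{\tau+1}\ln\int g^{\tau+1}-\frac1\tau\ln\int g^\tau f+\frac1{\tau(\tau+1)}\ln\int f^{\tau+1},\qquad\tau>0, \tag{1}
$$

and $d_0$ is the mutual information. Pairs are extracted by successive maximization, each variable being uncorrelated with the earlier ones from its own set. The procedure stops when a permutation test accepts that the next maximum is zero.

Beyond the first pair, this rule has no finite-sample justification, since the null hypothesis still allows $X$ and $Y$ to be dependent. Winkler et al. [7] documented the resulting problem in linear CCA and proposed a stepwise correction for that setting. In the non-linear setting, there is also a computational obstacle, because each step is a non-convex maximization in $p+q$ variables.

The purpose of this paper is to remove both obstacles. We count pairs by the least number $\kappa$ of linear combinations that must be discarded to obtain independence. In Yin's example, discarding $X_1$ is enough, so $\kappa=1$. We construct a test of $\kappa\le k$ that is exact, meaning that its level is at most $\alpha$ for all distributions and sample sizes. We then prove that, under exponential moments, no search in $\mathbb R^{p+q}$ is needed. It suffices to keep $(k+1)(k+2)/2$ random linear combinations of each vector, whatever the dimensions and the form of the relationships. To our knowledge, neither result was available for $k\ge1$.

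The case $k=0$ is independence testing. Our index is that of Blum, Kiefer and Rosenblatt [8], and randomization tests over Vapnik–Chervonenkis (VC) classes were developed by Romano [9]. Cuesta-Albertos, Fraiman and Ransford [10] showed that, under moment conditions, one random projection distinguishes two distributions. Our projection theorem extends this phenomenon to hypotheses involving unknown subspaces. Algebraically, $\kappa$ is related to slice rank. The closest results we know concern linear subspaces of hypersurfaces [11] and restrictions of high-rank tensors [12,13], for a fixed degree. Here the projection dimension must be independent of the degree, because dependence may first appear in moments of any order. Our negative result is in the spirit of that of Shah and Peters [14] for conditional independence.

The paper proceeds as follows. Section 2 defines $\kappa$ and determines what can be tested about the sequential hypothesis. Section 3 presents the permutation test, and Section 4 studies its power and robustness. Section 5 proves the projection theorem and derives the polynomial-time test. Section 6 contains the conclusions.

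## 2. The Number of Canonical Pairs

Put $d=p+q$. A pair of linear subspaces $E\subset\mathbb R^q$, $F\subset\mathbb R^p$ has **type** $(r,s)$ if $\operatorname{codim}E\le r$ and $\operatorname{codim}F\le s$. It is **separating** if $a^TX$ and $b^TY$ are independent for all $a\in E$ and $b\in F$. By characteristic functions, this is equivalent to independence of the orthogonal projections $X_E$ and $Y_F$. Define

$$
H_{r,s}:\ \text{a separating pair of type }(r,s)\text{ exists},\qquad
\kappa=\min\{r+s:\ H_{r,s}\text{ holds}\}.
$$

To measure departures from these hypotheses, let

$$
\delta(a,b)=\sup_{x,y}\left|P(a^TX\le x,\ b^TY\le y)-P(a^TX\le x)P(b^TY\le y)\right|.
$$

By analogy with the Courant–Fischer formula, define the canonical coefficients

$$
\lambda_{r,s}=\inf_{(E,F)\text{ of type }(r,s)}\ \sup_{a\in E,\,b\in F}\delta(a,b),\qquad
\lambda_k=\min_{r+s=k}\lambda_{r,s}. \tag{2}
$$

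These quantities require neither densities nor moments. They are invariant under invertible affine transformations of each vector.

We have $\lambda_{r,s}=0$ if and only if $H_{r,s}$ holds. For the non-trivial implication, take a convergent sequence of pairs $(E_j,F_j)$ along which the supremum tends to zero. Distribution functions of the corresponding projections converge at continuity points, so the limiting pair is separating. In particular, $\lambda_k>0$ exactly when $\kappa>k$.

The next result shows that $\kappa$ has the expected value when a canonical decomposition exists. We say that **exponential moments exist** if $\mathbb E e^{t(|X|+|Y|)}<\infty$ for some $t>0$.

**Proposition 1.** *Assume that exponential moments exist and that, after invertible linear transformations,*

$$
X=(U_1,\dots,U_k,X'),\qquad Y=(V_1,\dots,V_k,Y').
$$

*Suppose that $(U_1,V_1),\dots,(U_k,V_k),X',Y'$ are mutually independent and that $U_j$ and $V_j$ are dependent for each $j$. Then $\kappa=k$. In particular, under normality, $\kappa$ is the number of non-zero canonical correlations.*

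**Proof.** Since $X'$ is independent of $Y$, we have $\kappa\le k$. Suppose that $\kappa<k$. Restricting to the first $k$ coordinates gives a separating pair $E,F\subset\mathbb R^k$ for $(U,V)$ with $\dim E+\dim F>k$.

We use an elimination argument familiar from slice rank [15]. The first non-zero coordinates of vectors in $E$ occupy $\dim E$ positions. The last non-zero coordinates of vectors in $F$ occupy $\dim F$ positions. Some position $j$ is of both kinds, so there are $a\in E$ and $b\in F$ whose supports meet only at $j$.

Thus $(a^TU,b^TV)=(a_jU_j+N,\ b_jV_j+N')$, where $N$, $N'$ and $(U_j,V_j)$ are independent. Near the origin, we may divide by the characteristic functions of $N$ and $N'$. The characteristic function of $(U_j,V_j)$ therefore factorizes near the origin, and hence everywhere by analyticity. This is a contradiction. The normal case follows from Hotelling's decomposition. □

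**Remark 1.** *The number $\kappa$ counts the combinations needed to destroy the dependence. It is not, in general, the dimension of a sufficient reduction, which is defined through conditional independence.*

We now turn to the hypothesis tested in [6]. Let $H_k^{\rm seq}$ consist of the distributions with a density and finite covariances for which the first $k$ sequential maxima of (1) are attained and, for every choice of maximizers, the next maximum is zero. The directions still admissible at that stage form a separating pair. Hence $H_k^{\rm seq}$ implies $H_{k,k}$. Apart from mild regularity conditions, this implication is all that a sample can refute.

**Theorem 1.** *Let $\tau\ge0$ and $1\le k<q$. Let $P$ satisfy $H_{k,k}$ and have a density and finite second moments. Assume that each of its one- and two-dimensional projections has a bounded density. At any sample size, every test of level $\alpha$ for $H_k^{\rm seq}$ rejects with probability at most $\alpha$ under $P$.*

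*This applies to every non-singular normal distribution with at most $2k$ non-zero canonical correlations.*

**Proof.** Center the vectors. Choose coordinates $X=(U,S)$ and $Y=(V,T)$ such that $S$ and $T$ are independent, $U,V\in\mathbb R^k$ have identity covariance, and $\operatorname{Cov}(U,S)=0$, $\operatorname{Cov}(V,T)=0$.

Independently, take standard normal vectors $G,G'\in\mathbb R^k$ and an integer $J\ge1$ with $P(J=j)=2^{-j}$. Put $\xi=\exp(-e^J)$. Define $P_\theta$ by making the replacement

$$
(U,V)\longmapsto\left(G,\ \sqrt{1-\xi^2}\,G+\xi G'\right)
$$

on an independent event of probability $\theta\in(0,1)$. This distribution has a density. The two marginal covariance matrices and the law of $(S,T)$ are unchanged.

Consider non-zero $a=(c,e)$ and $b=(c',e')$. Under $P_\theta$, each of $a^TX$ and $b^TY$ has a bounded density. Their joint density is also bounded in the following cases.

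- If $e\ne0$ or $e'\ne0$, this follows on the replacement event from the independence of $S$, $T$ and $(G,G',J)$.
- If $e=e'=0$ and $c,c'$ are not parallel, the law on that event is a mixture of normal laws with correlations bounded away from $\pm1$.

In these cases $d_\tau(a,b)$ is finite. In the remaining case, $e=e'=0$ and $c,c'$ are parallel. The joint differential entropy is then $-\infty$, because $J$ has finite entropy and $\mathbb E\ln\xi=-\infty$. Thus $d_0(a,b)=\infty$. Jensen's inequality gives $\int f^{1+\tau}=\infty$, so also $d_\tau(a,b)=\infty$ for $\tau>0$.

The first $k$ sequential pairs must therefore span $U$ and $V$, leaving $S$ and $T$. Hence $P_\theta\in H_k^{\rm seq}$. With $n$ observations, the rejection probability under $P$ is at most $\alpha+n\theta$, and we let $\theta\to0$.

For a normal distribution, discard the first $k$ canonical variables of $X$ and the remaining correlated canonical variables of $Y$. This verifies $H_{k,k}$. □

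Consequently, a sequential test that consistently detects the second of two normal pairs has size tending to one over $H_1^{\rm seq}$. The null distributions used in the proof have infinite leading indices, as happens for exact functional relationships.

## 3. An Exact Permutation Test

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample. Let $\widehat\delta(a,b)$ be a non-negative statistic of the projected observations $(a^TX_i,b^TY_i)$, for unit vectors $a,b$. Our default is the empirical version of $\delta$, but the positive part of the estimated RP in [6] is also allowed. Suprema and infima are assumed measurable, which is automatic for the default. An empty supremum is zero.

Define $\widehat\lambda_{r,s}$ by substituting $\widehat\delta$ in (2). Draw $R$ independent uniform permutations of the $X$-observations. Let $M_w$ be the *unrestricted* supremum of $\widehat\delta$ for the $w$-th permuted sample.

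We allow $\gamma$-contamination, meaning that up to $\gamma n$ observations are replaced arbitrarily after the sample has been inspected. Set

$$
\widehat p_{r,s}=\frac{1+\#\{w:\ M_w+7\gamma\ge\widehat\lambda_{r,s}\}}{R+1},\qquad
\widehat\kappa=\min\{r+s:\ \widehat p_{r,s}>\alpha\}. \tag{3}
$$

**Theorem 2.** *Let $\alpha\in(0,1)$. Suppose either that $\gamma=0$ or that the default statistic is used. For every $n$ and every distribution satisfying $H_{r,s}$, we have $P(\widehat p_{r,s}\le\alpha)\le\alpha$. Moreover, for every distribution,*

$$
P(\widehat\kappa\le\kappa)\ge1-\alpha .
$$

**Proof.** First let $\gamma=0$, and fix a separating pair $(E,F)$ of type $(r,s)$. Let $M_0^*$ be the supremum of $\widehat\delta$ over $E\times F$. Let $M_w^*$ be the same supremum for the $w$-th permuted sample. These variables depend only on the samples of $X_E$ and $Y_F$, which are independent. Hence $M_0^*,\dots,M_R^*$ are exchangeable.

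Since $\widehat\lambda_{r,s}\le M_0^*$ and $M_w\ge M_w^*$, we have

$$
\widehat p_{r,s}\ge\frac{1+\#\{w\ge1:\ M_w^*\ge M_0^*\}}{R+1}.
$$

By exchangeability, the right-hand side is at most $\alpha$ with probability at most $\alpha$.

For the default statistic, contamination changes each marginal frequency by at most $\gamma$. It changes a joint frequency by at most $\gamma$ in the original sample and $2\gamma$ in a permuted sample. Thus $\widehat\lambda_{r,s}$ moves by at most $3\gamma$, and $M_w$ by at most $4\gamma$. The value (3) is therefore no smaller than the value computed from the clean sample with $\gamma=0$.

For the last assertion, apply the first to one true $H_{r,s}$ with $r+s=\kappa$. □

## 4. Consistency and Robustness

From now on, we use the default statistic and assume that $\alpha(R+1)\ge1$.

**Theorem 3.** *There is an absolute constant $C$ for which the following statements hold.*

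*(a) Let $\beta\in(0,1)$. For every distribution and every $\gamma$-contamination, with probability at least $1-\beta$, the test rejects all $H_{r,s}$ for which*

$$
\lambda_{r,s}>C\sqrt{\frac{d+\ln(1/(\alpha\beta))}{n}}+14\gamma. \tag{4}
$$

*(b) Let $k<q$ and*

$$
\rho=\min\left\{\frac12,\ \frac1{10}\max\left(\gamma,\ \frac{((p-k)(q-k))^{1/4}}{\sqrt n}\right)\right\}.
$$

*For any test of level $\alpha$ for $\kappa\le k$, there are a normal distribution with $\lambda_k\ge\rho/(2\pi)$ and a $\gamma$-contamination under which its power is at most $\alpha+1/10$.*

**Proof.** (a) Let $u$ be half the first term on the right of (4), and consider the clean sample. Products of half-spaces have VC dimension $O(d)$. For large enough $C$, it follows that $\sup|\widehat\delta-\delta|\le u$ with probability at least $1-\beta/2$; see [16] (Chapter 8).

Condition on the sample. Let $S$ and $T$ range over the sets of indices cut out by half-spaces in the two samples. For a uniform permutation $\pi$, put

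$$
\zeta(S,T)=n^{-1/2}\left(|\pi(S)\cap T|-|S||T|/n\right).
$$

We have $\zeta(S,T)-\zeta(S',T)=\zeta(S\setminus S',T)-\zeta(S'\setminus S,T)$, and similarly in the second argument. By Hoeffding's inequality for sampling without replacement [17], the increments are subgaussian, with an absolute constant, for the metric

$$
\left((|S\triangle S'|+|T\triangle T'|)/n\right)^{1/2}.
$$

The covering numbers at radius $t<1$ are at most $(2/t)^{O(d)}$. Dudley's entropy bound, in its tail form [16] (Chapter 8), gives $P(M_w>u)\le\alpha\beta/4$ for large enough $C$. By Markov's inequality, with probability at least $1-\beta/2$, fewer than $\lfloor\alpha(R+1)\rfloor$ of the $M_w$ exceed $u$.

On the intersection of these two events, (4) implies that the contaminated $\widehat\lambda_{r,s}$ exceeds $u+11\gamma$. The contaminated $M_w+7\gamma$ is at most $u+11\gamma$, apart from the exceptional permutations. Hence $\widehat p_{r,s}\le\alpha$.

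(b) Let $P_0$ have standard normal marginals, correlation $1/2$ in each of the first $k$ coordinate pairs, and no other dependence. Put $q'=q-k$ and $p'=p-k$. Obtain the normal law $P_{a,b}$ by adding cross-covariance $\rho ab^T$ on the remaining coordinates, where $a\in\{\pm q'^{-1/2}\}^{q'}$ and $b\in\{\pm p'^{-1/2}\}^{p'}$.

By interlacing of singular values, every pair of type $(r,s)$ with $r+s=k$ retains a correlation of at least $\rho$. The normal quadrant formula gives $\lambda_k\ge\arcsin(\rho)/(2\pi)\ge\rho/(2\pi)$.

Suppose first that $n\rho^2\le\sqrt{p'q'}/100$. Draw $(a,b)$ and $(a',b')$ independently and uniformly, and put $t=a^Ta'$ and $t'=b^Tb'$. By Mehler's expansion, the second moment under $P_0^{\otimes n}$ of the likelihood ratio of the mixture is

$$
\mathbb E(1-\rho^2tt')^{-n}\le\mathbb E e^{2n\rho^2|tt'|}
\le\mathbb E e^{(q't^2+p't'^2)/100}\le\frac{50}{49}.
$$

The total variation distance is thus at most $1/14$, which proves the claim.

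Otherwise $\rho\le\gamma/10$. The total variation distance between $P_0$ and $P_{a,b}$ is at most $\rho$. We can therefore couple their samples so that they differ in more than $\gamma n$ observations with probability at most $1/10$. Outside this event, contamination turns the alternative sample into the null sample. □

Without contamination, Theorems 2 and 3 give $\liminf_nP(\widehat\kappa=\kappa)\ge1-\alpha$ for every distribution. For fixed small error probabilities, the separation rate $\sqrt{d/n}+\gamma$, truncated at a constant, is optimal when $p$ and $q$ are comparable and exceed $2k$.

The test of $H_{k,k}$ is also valid for $H_k^{\rm seq}$. Hence, among distributions with the regularity of Theorem 1, the detectable alternatives to the sequential hypothesis are exactly those outside $H_{k,k}$.

## 5. Reduction by a Single Random Projection

The statistic $\widehat\lambda_{r,s}$ involves a min–max problem in $d$ dimensions. We now reduce it to a problem whose dimension depends only on $k$. Throughout this section, $r+s\le k$ and

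$$
D=\frac{(k+1)(k+2)}2.
$$

The matrices $A\in\mathbb R^{q\times D}$ and $B\in\mathbb R^{p\times D}$ have independent standard normal entries and are independent of the data.

We use four standard facts of real algebraic geometry [18].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic subset of $\mathbb R^N$ of dimension less than $N$ has measure zero.
- If the non-empty fibers of a semialgebraic map have dimension at most $j$, the dimension of its domain is at most that of its image plus $j$. Equality holds if they all have dimension $j$.
- In a semialgebraic family of subsets of a line, the number of connected components is bounded.
- A bounded semialgebraic function on $(0,1]$ that tends to zero at zero is $O(t^c)$ for some $c>0$.

### 5.1. A Cramér–Wold Theorem for the Number of Pairs

Let $f$ be a polynomial on a product $V\times W$ of Euclidean spaces. Call a pair of subspaces $(E,F)$ **null** if $f$ vanishes on $E\times F$. Call it **maximal** if it is contained in no larger null pair. The essential feature of the next bound is that it involves neither the degree of $f$ nor the ambient dimensions. Its proof uses the classical device of counting the subspaces through a point.

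**Lemma 1.** *The maximal null pairs with codimensions exactly $i$ and $j$ form a semialgebraic set of dimension at most $\binom{i+j}2$.*

**Proof.** Represent subspaces by their orthogonal projections. Nullity and maximality are first-order conditions, so the set is semialgebraic. Assume that it is non-empty, and let $e$ be its dimension. We argue by induction on $h=i+j$. The case $h=0$ is immediate. If $h\ge1$, maximality implies that $f\not\equiv0$.

Consider the non-zero polynomials that vanish on $E\times F$ for all pairs in some $e$-dimensional semialgebraic subfamily. The polynomial $f$ is one of them. Choose one of least degree, say $g$, with subfamily $\mathcal F$.

Since $g$ is not constant, it has a non-zero partial derivative of smaller degree. By minimality, the pairs in $\mathcal F$ on which $\nabla g$ vanishes identically form a set of dimension less than $e$. Remove them.

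Put $N=\dim V+\dim W$. The set

$$
\{(E,F,z):\ (E,F)\in\mathcal F,\ z\in E\times F,\ \nabla g(z)\ne0\}
$$

has dimension $e+N-h$. Its projection to the coordinate $z$ lies in $\{g=0\}$, which has dimension at most $N-1$. Some non-empty fiber, over a point $z$, therefore has dimension at least $e-h+1$.

For every pair in this fiber, $E\times F$ is orthogonal to the same non-zero vector $\nabla g(z)=(g_1,g_2)$. Suppose that $g_1\ne0$, the other case being symmetric. These pairs are then maximal null pairs for the restriction of $f$ to $g_1^\perp\times W$, with codimensions $i-1$ and $j$. By induction,

$$
e\le h-1+\binom{h-1}2=\binom h2.\qquad\square
$$

**Lemma 2.** *Suppose that $f$ has no null pair of type $(r,s)$. The same is true of its restriction to $V'\times W'$, for almost all subspaces $V'\subset V$ and $W'\subset W$ of dimensions $\min(D,\dim V)$ and $\min(D,\dim W)$.*

**Proof.** Suppose that $\dim V>D$. Let $u\ne0$ be such that the restriction to $u^\perp\times W$ has a null pair $(E,F)$ of type $(r,s)$. Enlarge it to a maximal null pair $(E',F')$ in $V\times W$. By hypothesis, $\operatorname{codim}E'>r$. Therefore $E'=E$, its codimension in $V$ is $r+1$, and $u\in E'^\perp$.

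By Lemma 1, all such vectors $u$ lie in a semialgebraic set of dimension at most

$$
\binom{r+s+1}2+r+1\le\binom{k+1}2+k+1=D.
$$

This set has measure zero in $V$. Thus restriction to a uniformly random hyperplane almost surely creates no null pair of type $(r,s)$.

Repeat this step, conditionally on the previous choices, until the first space has dimension at most $D$. Then do the same for the second space. The resulting subspaces are independent and uniformly distributed. □

**Theorem 4.** *Assume that exponential moments exist. For almost every $(A,B)$ and all $r+s\le k$, the hypothesis $H_{r,s}$ holds for $(X,Y)$ if and only if it holds for $(A^TX,B^TY)$. In particular,*

$$
\min\{\kappa(X,Y),\,k+1\}=\min\{\kappa(A^TX,B^TY),\,k+1\}.
$$

**Proof.** If $(E,F)$ is separating for $(X,Y)$, its inverse image under $(A,B)$ is separating for the projected vectors and has the same type. This implication holds for every $A$, $B$ and distribution.

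For the converse, define the polynomials

$$
f_m(a,b)=\sum_{i,j=1}^m\operatorname{Cov}\left((a^TX)^i,(b^TY)^j\right)^2. \tag{5}
$$

Under exponential moments, $a^TX$ and $b^TY$ are independent exactly when all these covariances vanish. By Hilbert's basis theorem, finitely many of them define the same zero set. For some $m$, the separating pairs are therefore precisely the null pairs of $f_m$.

The ranges of $A$ and $B$ are independent and uniformly distributed. A separating pair of type $(r,s)$ for the projected vectors maps to a null pair of that type within these ranges. Lemma 2 completes the proof. □

**Remark 2.** *The equivalence for all $H_{r,s}$ requires at least $2k+1$ columns, so $D$ is optimal for $k=0$ and $k=1$.*

*To see this, let $Q$ be a quadratic form of signature $(k+1,k)$ on $\mathbb R^{2k+1}$, and let $Y$ be a random sign. Give $X$ the conditional density $\phi_1+\theta YQ(\partial)\phi_{1/2}$, where $\phi_t$ is the $\mathcal N(0,tI)$ density and $\theta>0$ is small. Taking Fourier transforms shows that $X_E$ is independent of $Y$ exactly when $Q$ vanishes on $E$. Thus $H_{k,0}$ fails. With $2k$ columns, however, $Q\circ A$ has signature $(k,k)$ with positive probability, and then $H_{k,0}$ holds after projection.*

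### 5.2. The Loss Is at Most Polynomial in the Dimension

Lemma 2 uses as many steps as there are discarded variables, so its proof gives no useful bound on the signal that survives. To obtain one, we first find subspaces of bounded dimension that already contain the signal. Define

$$
\mu(f)=\min_{(E,F)\text{ of type }(r,s)}\ \max\{|f(a,b)|:\ a\in E,\ b\in F,\ |a|,|b|\le1\}.
$$

The minimum is attained, and $\mu(f)=0$ exactly when a null pair of type $(r,s)$ exists. In fixed dimensions and degree, $\mu$ is a continuous semialgebraic function of the coefficients.

Let $\mathcal C(m,M,\eta)$, with $\eta>0$, be the class of polynomials, in any dimensions, that have degree at most $m$, are bounded in absolute value by $M$ on the product of unit balls, and satisfy $\mu(f)\ge\eta$.

By equivalence of norms, their restrictions to subspaces of bounded dimension have bounded coefficients in orthonormal coordinates. In particular, they have a Lipschitz constant $L=L(m,M)$ in each argument on the product of unit balls.

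**Lemma 3.** *For each $f\in\mathcal C(m,M,\eta)$, there are non-zero subspaces $V_*$ and $W_*$, with dimensions bounded in terms of $k,m,M,\eta$ only, such that $\mu(f|_{V_*\times W_*})\ge\eta/2$.*

**Proof.** We use an energy increment argument, as in weak regularity lemmas [19]. Put $\theta=\eta/(4L)$ and $T=\lfloor4k/\theta^2\rfloor+1$. Start with arbitrary lines $V_0$ and $W_0$.

Given $V_t$ and $W_t$, consider the pairs of subspaces $N\subset V_t$, $N'\subset W_t$ of dimensions at most $r$ and $s$. Choose a $\theta/2$-net of these pairs in the operator norm of their projections. For each net point, choose $a\perp N$ and $b\perp N'$ in the unit balls of the full spaces, with $|f(a,b)|\ge\eta$. Adjoin all these vectors to obtain $V_{t+1}$ and $W_{t+1}$.

The size of each net depends only on $\theta$ and the current dimensions. Hence $V_*=V_T$ and $W_*=W_T$ have bounded dimensions.

Let $(E,F)$ have type $(r,s)$ within $V_*\times W_*$. Let $\Pi,\Pi'$ project onto its orthogonal complements there, and let $P_t,P_t'$ project onto $V_t,W_t$. The numbers

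$$
\|P_t\Pi\|_F^2+\|P_t'\Pi'\|_F^2
$$

are non-decreasing and lie in $[0,k]$. For some $t<T$, their increment satisfies

$$
\|(P_{t+1}-P_t)\Pi\|_F^2+\|(P'_{t+1}-P'_t)\Pi'\|_F^2\le\theta^2/4.
$$

At that stage, take a net point approximating the ranges of $P_t\Pi$ and $P_t'\Pi'$, with its chosen pair $(a,b)$. Since $a\in V_{t+1}$, every unit vector $u$ in the range of $\Pi$ satisfies

$$
|u^Ta|\le|(P_tu)^Ta|+|(P_{t+1}-P_t)u|\le\theta.
$$

Thus $|\Pi a|\le\theta$, and similarly $|\Pi'b|\le\theta$. The point $(a-\Pi a,\ b-\Pi'b)$ lies in the unit balls of $E$ and $F$. At this point, $|f|\ge\eta-2L\theta=\eta/2$. □

**Lemma 4.** *For each $\beta\in(0,1)$, there is $C=C(k,m,M,\eta,\beta)$ such that every $f\in\mathcal C(m,M,\eta)$ on $\mathbb R^q\times\mathbb R^p$ satisfies*

$$
P\left(\mu(f|_{\operatorname{ran}A\times\operatorname{ran}B})\ge d^{-C}\right)\ge1-\beta.
$$

**Proof.** Take $V_*,W_*$ from Lemma 3 and fix orthonormal coordinates on them. There are finitely many possibilities for their dimensions, so we may treat these as fixed. Write $A=A_0+A_1$ and $B=B_0+B_1$, where $A_0,B_0$ are the projections onto $V_*,W_*$. The four matrices are independent.

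Put $\nu=\sqrt{2Dd/\beta}$. By Markov's inequality, the event

$$
\|A\|_F^2+\|B\|_F^2\le\nu^2 \tag{6}
$$

has probability at least $1-\beta/2$. Condition on values of $A_1,B_1$ with norms at most $\nu$. On $(V_*\times\mathbb R^D)\times(W_*\times\mathbb R^D)$, define

$$
g(u,x;w,y)=f(u+A_1x/\nu,\ w+B_1y/\nu).
$$

Its coefficients are bounded by a constant $M'$ independent of $d$. Let $\mathcal P$ be the set of all polynomials on this space with degree at most $m$, coefficients bounded by $M'$, and $\mu(g|_{x=y=0})\ge\eta/2$. This set is compact and semialgebraic. None of its members has a null pair of type $(r,s)$, since such a pair would restrict to one on $V_*\times W_*$.

Identify pairs of linear maps $\Gamma:\mathbb R^D\to V_*$, $\Gamma':\mathbb R^D\to W_*$ with points $z\in\mathbb R^\ell$. Put

$$
\psi(g,z)=\mu\big((x,y)\mapsto g(\Gamma x,x;\Gamma'y,y)\big),\qquad
S(g,t)=\{z\in[-1,1]^\ell:\ \psi(g,z)\le t\}.
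$$

The graphs of $\Gamma$ and $\Gamma'$ form open charts of the Grassmannians of $D$-dimensional subspaces. By Lemma 2, $S(g,0)$ has measure zero for each $g\in\mathcal P$. We claim that there are $C_1,c>0$ such that

$$
\operatorname{vol}S(g,t)\le C_1t^c,\qquad g\in\mathcal P,\quad0<t\le1. \tag{7}
$$

Let $h(t)$ be the supremum, over $g\in\mathcal P$, of the side lengths of closed axis-parallel cubes contained in $S(g,t)$. This function is bounded and semialgebraic. It tends to zero as $t\to0$. Otherwise, compactness of $\mathcal P$ and continuity of $\psi$ would produce a non-degenerate cube inside some $S(g,0)$. Hence $h(t)<C_2t^c$ for suitable constants.

Put $h=C_2t^c$ and $S_0=S(g,t)$, and define

$$
S_i=\{z:\ z+[0,h]e_i\subset S_{i-1}\},\qquad i=1,\dots,\ell.
$$

Since $S_0$ contains no cube of side $h$, the set $S_\ell$ is empty. These sets belong to fixed semialgebraic families. Every line parallel to $e_i$ therefore meets $S_{i-1}$ in at most $N$ intervals, with $N$ independent of $g$, $t$ and $h$. Passing to $S_i$ removes length at most $h$ from each interval. Fubini's theorem gives $\operatorname{vol}S_0\le\ell2^{\ell-1}Nh$, which proves (7).

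Now take $z=(A_0,B_0)/\nu$. Its density is at most $\nu^\ell$, so

$$
P\big(z\in S(g,t)\mid A_1,B_1\big)\le C_1\nu^\ell t^c.
$$

This is at most $\beta/2$ when $t=d^{-C}$ and $C$ is large enough.

On the event (6), we have $z\in[-1,1]^\ell$, and $\psi(g,z)$ is the value of $\mu$ for the polynomial $f(Ax/\nu,By/\nu)$. The maps $A/\nu$ and $B/\nu$ are then contractions. Taking inverse images of subspaces shows that this value is at most $\mu(f|_{\operatorname{ran}A\times\operatorname{ran}B})$. The result follows. □

### 5.3. A Polynomial-Time Test

The **projected test** of $\kappa\le k$ consists of three steps.

1. Draw $A$ and $B$ once.
2. Compute (3) from the sample $(A^TX_i,B^TY_i)$, with $\gamma=0$ and $R=\lceil1/\alpha\rceil$.
3. Reject if $\widehat\kappa>k$.

For $K\ge1$, call a distribution **$K$-regular** if each variable $U=a^TX$ or $U=b^TY$, with $a,b$ unit vectors, satisfies

$$
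\mathbb E e^{|U|/K}\le2,\qquad \sup_xP(|U-x|\le t)\le Kt^{1/K}\quad(t>0). \tag{8}
$$

This condition concerns only the two marginals and leaves their dependence unrestricted. It holds with an absolute constant for centered log-concave marginals with identity covariance. It also holds in Yin's example.

**Theorem 5.** *The projected test has the following properties.*

*(a) Its level is at most $\alpha$ for every distribution with $\kappa\le k$ and every $n$.*

*(b) It can be computed in $O(ndD)+n^{c_k}/\alpha$ real arithmetic operations and comparisons for $n\ge2$, where $c_k$ depends only on $k$.*

*(c) Its power tends to one at every distribution with exponential moments and $\kappa>k$.*

*(d) Given $K$, $\varepsilon>0$ and $\beta\in(0,1)$, there is $C=C(k,K,\varepsilon,\alpha,\beta)$ such that, whenever $n\ge(p+q)^C$, its power is at least $1-\beta$ at every $K$-regular distribution with $\lambda_k\ge\varepsilon$. The test does not use $K$ or $\varepsilon$.*

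**Proof.** (a) Linear maps cannot increase $\kappa$, by the first part of the proof of Theorem 4. Apply Theorem 2 conditionally on $A,B$.

(b) Projecting the sample costs $O(ndD)$ operations. In $\mathbb R^D$, half-spaces cut $n$ points in $O(n^{D+1})$ ways. These patterns, and the discrepancy for each pair of patterns, can be enumerated in polynomial time. This gives each $M_w$.

The statement $\widehat\lambda_{r,s}\ge t$ says that, for all $u_1,\dots,u_r,w_1,\dots,w_s\in\mathbb R^D$, there are $a,b,x,y$ with $a\perp u_i$ and $b\perp w_j$ whose patterns have discrepancy at least $t$. This is a first-order sentence of polynomial length. Its polynomials have degree at most two, and its number of variables depends only on $k$. Such sentences are decidable in polynomially many operations by cylindrical decomposition [20]. Only the values $t=j/n^2$, $0\le j\le n^2$, need to be checked.

(c) By Theorem 4, the projected distribution almost surely has $\lambda_k>0$. Apply Theorem 3(a) conditionally, and then dominated convergence.

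(d) We compare $\delta$ with the polynomial (5) in both directions. First, there are $m$ and $\eta>0$, depending only on $K,\varepsilon$, such that for unit vectors

$$
\delta(a,b)\ge\varepsilon/2\quad\Longrightarrow\quad f_m(a,b)\ge\eta. \tag{9}
$$

Otherwise, there would be bivariate laws indexed by $m$, with marginals satisfying (8), for which $\delta\ge\varepsilon/2$ and $f_m<1/m$. A subsequence converges weakly and in all moments. The limit has exponential moments and all its mixed moments factorize, so its coordinates are independent. Its marginals are continuous by (8). The distribution functions therefore converge uniformly, contradicting $\delta\ge\varepsilon/2$.

For the other direction, let $|a|,|b|\le1$, and let $H(x,y)$ be the difference inside the absolute value in the definition of $\delta(a,b)$. By (8),

$$
|H(x,y)|\le\min\{\delta(a,b),\,2e^{-|x|/K},\,2e^{-|y|/K}\}
\le2\,\delta(a,b)^{1/3}e^{-(|x|+|y|)/(3K)}.
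$$

Hoeffding's covariance identity states that

$$
\operatorname{Cov}\left((a^TX)^i,(b^TY)^j\right)=ij\iint x^{i-1}y^{j-1}H(x,y)\,dx\,dy.
$$

It follows that, for some $M=M(m,K)$,

$$
f_m(a,b)\le M\delta(a,b)^{2/3}. \tag{10}
$$

Suppose now that $\lambda_k\ge\varepsilon$. By (9) and (10), $f_m\in\mathcal C(4m,M,\eta)$ for each of the $k+1$ types with $r+s=k$. Apply Lemma 4 to each type, with failure probability $\beta/(2k+2)$. Using (10) again, with probability at least $1-\beta/2$ the projected distribution satisfies

$$
\lambda_k(A^TX,B^TY)\ge d^{-C'},
$$

where $C'$ does not depend on the dimensions. Finally, apply Theorem 3(a) in total dimension $2D$, with failure probability $\beta/2$. When $n\ge d^C$ for large enough $C$, all hypotheses with $r+s\le k$ are rejected. □

The projected test never looks for a strongest pair in the original variables. Under a standard complexity assumption, that approach could not run in polynomial time on the same class.

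We use a result of Harrow and Montanaro [21]; see also [22] (Section 1). Assume the exponential time hypothesis (ETH) for randomized algorithms. Then, for each fixed $\theta\in(0,1)$, no polynomial-time algorithm distinguishes subspaces of complex matrices that contain a matrix of rank one from those on which $\|V\|_{\rm op}\le\theta\|V\|_F$. The result is stated there for the maximum output norm of a quantum channel, and the subspace is the range of the channel's Stinespring isometry. The construction below adapts the use of product vectors in [23].

**Proposition 2.** *There are absolute constants $K$ and $c>0$ with the following property. Under randomized ETH, for any fixed $0<\varepsilon<c$, no algorithm with time and sample size polynomial in $d$ distinguishes $\lambda_0\ge c$ from $\lambda_0\le\varepsilon$ with probability $2/3$ on all $K$-regular distributions.*

**Proof.** Regard the given subspace as a real Euclidean space with the Frobenius norm. Let $g,g',g''$ be independent standard complex normal vectors. Define random vectors in this space by

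$$
\langle V,X\rangle=\sqrt2\operatorname{Re}(g^TVg'),\qquad
\langle V,Y\rangle=\sqrt2\operatorname{Re}(g^TVg'').
$$

They can be sampled in polynomial time and are independent given $g$. For $\|V\|_F=1$, each displayed variable is conditionally $\mathcal N(0,S_V)$, where $S_V=|V^Tg|^2$.

The variable $S_V$ is a convex combination of independent standard exponential variables, with the squared singular values of $V$ as weights. Jensen's inequality gives $\mathbb E e^{S_V/2}\le2$ and $\mathbb E S_V^{-1/2}\le\sqrt\pi$. Hence (8) holds with an absolute $K$. Moreover, $\mathbb ES_V=1$ and $\operatorname{Var}S_V\le\|V\|_{\rm op}^2$.

Writing $\Phi$ for the standard normal distribution function, we have

$$
\delta(V,V')=\sup_{x,y}\left|\operatorname{Cov}\left(\Phi(x/\sqrt{S_V}),\ \Phi(y/\sqrt{S_{V'}})\right)\right|.
$$

If $V=V'$ has rank one, this is at least $c=\operatorname{Var}\Phi(1/\sqrt S)>0$, where $S$ is standard exponential. In the other case, the inequality $|\Phi(x/\sqrt S)-\Phi(x)|\le|S-1|$ gives $\lambda_0\le\theta^2$. Take $\theta=\sqrt\varepsilon$. □

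## 6. Conclusions

The number of non-linear canonical pairs admits exact inference once it is defined as the number of linear combinations that must be removed. The resulting lower confidence bound is valid for every distribution, and the corresponding test is consistent against every alternative. Under exponential moments, the hypothesis $\kappa\le k$ is determined by one random projection whose dimension depends only on $k$. For $K$-regular marginals and fixed $k$ and separation, this gives polynomial running time and sample size.

The computational result is a guarantee in principle. The exponent in Theorem 5(d) comes from compactness arguments and is not explicit, and the optimal rate of Section 4 is proved only for the unprojected test. Statistical query lower bounds for single-index models [24] suggest that some dependence of this exponent on the separation is unavoidable. Useful explicit exponents remain to be found, as does the smallest admissible projection dimension, which lies between $2k+1$ and $(k+1)(k+2)/2$.

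## Abbreviations

| | |
|---|---|
| CCA | Canonical Correlation Analysis |
| ETH | Exponential time hypothesis |
| RP | Rényi's pseudodistance |
| VC | Vapnik–Chervonenkis |
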